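# Stability in stochastic hypergraph matching with reneging: approximate verification is PSPACE-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without reneging, linear programming decides whether a stochastic matching model on a hypergraph can be stabilised. Nguyen and Bušić proposed a criterion for models with reneging, and observed that its sensitivity to the reneging law makes it difficult to check.

We show that the problem remains hard where this sensitivity plays no role. For some constant $\delta>0$, and with rates written in binary, it is PSPACE-hard to distinguish models that are stabilisable after every relative change of at most $\delta$ in their rates from models that are stabilisable after none. Items arrive one at a time, and each hyperedge is unweighted and has three classes, two of which renege. The same instances work for independent reneging, all-or-nothing reneging, and every mixture of binomial laws, provided that reneging is independent across classes and i.i.d. over time. Hence, unless NP = PSPACE, neither stability nor instability has short, efficiently checkable certificates, even approximately.

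The reduction uses rates spread over an exponential range. It also applies to bipartite matching with Poisson arrivals, exponential patience, and rates and rewards written in binary. There, approximating the optimal long-run reward within a small constant relative error is PSPACE-hard, where NP-hardness was known.

## 1 Introduction

In a stochastic matching model on a hypergraph $G=(V,E)$, items of the classes $v\in V$ arrive at random and wait in a buffer, and a policy removes them in groups prescribed by the hyperedges. Nguyen and Bušić [1, 2] and Mathieu [4] determined when some policy keeps the buffer stable. For unweighted hypergraphs, a linear programme and a rank computation decide the question.

In the third article of their series [3], Nguyen and Bušić let some classes renege. Their criterion, Condition (1), asks for a way of splitting the arrivals amongst the hyperedges so that each hyperedge can serve its share. They note that it is difficult to check, because the throughput of even one hyperedge depends on the whole reneging law.

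This article gives a lower bound on the complexity of every criterion for this model, including approximate ones.

### 1.1 Motivation

In organ exchange, assembly with perishable parts, or quantum switching, the rates are estimated and the reneging law is seldom known. An exact criterion is then more than one needs. It would suffice to have a test which is correct whenever the answer depends neither on small errors in the rates nor on the reneging law.

If sensitivity were the only obstacle, such a test should exist, since the throughput of a single hyperedge can be estimated numerically. We show that there is a second obstacle. Hyperedges which share reneging classes interact, and their interaction can encode any polynomial-space computation.

### 1.2 Literature review

On graphs with exponential reneging times, Jonckheere et al. [5] gave an explicit stability criterion. Zubeldia et al. [6] analysed the $Y$-topology, a single hyperedge with one non-reneging and two reneging classes, as well as a system of two such hyperedges. Bhambay et al. [7] described the capacity region of a general class of related networks through a finite Markov decision process. For matching models, the number of states of that process is exponential in the number of classes.

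The closest lower bound is due to Yan and Varma [8]. They prove that approximating the optimal throughput of bipartite matching with abandonment is NP-hard, even with unit rewards and a common reneging rate. We take one idea from their reduction: stock held for impatient customers is paid for by the supply that reneges. On the positive side, a policy earning half of the optimal reward can be found in polynomial time [9].

Papadimitriou et al. [10] proved that approximating the value of finite-horizon online matching is PSPACE-hard. Like them, we start from the games against nature of Condon et al. [11], and we represent literals by waiting items and clauses by arriving ones. Their arrival law changes from step to step, and this dictates the order of the moves. A stationary model has no such schedule.

For queueing networks with prescribed routing, optimal control is intractable [12], and stability under a given priority policy is undecidable [13]. In our model, items never change class and the policy is free.

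### 1.3 Contributions and organisation

Our main result is that verifying stabilisability up to a constant relative error in the rates is PSPACE-hard, when the rates are written in binary. It holds already when every hyperedge is a $Y$-topology. To our knowledge, it is the first lower bound beyond NP-hardness for stationary matching with reneging.

The new idea is to replace order in time by order of time scales. The items representing the $k$-th variable of a game arrive and renege much faster than those representing earlier variables. The policy can then adapt its stock for variable $k$ to the earlier variables, but not to the later ones. Averaging over separated time scales is a classical technique [14], and we use one scale for each move of the game.

The article is organised as follows.

- Section 2 defines the model and relates stability to throughput.
- Section 3 studies a star of $Y$-topologies. With its service rates read as long-run rates, Condition (1) of [3] is not necessary there, and underestimates the capacity by an unbounded factor. We use no theorem of [3].
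- Section 4 builds a matching model from a game against nature.
- Section 5 shows that the time scales reproduce the order of the moves.
- Section 6 proves the main result (Theorem 6.1). Unless NP = PSPACE, no criterion with short, efficiently checkable certificates can replace Condition (1).
- Section 7 deduces that approximating the optimal reward of stationary bipartite matching is PSPACE-hard (Theorem 7.1). Our rates and rewards are heterogeneous, so this does not subsume the homogeneous case of [8].
- Section 8 concludes with what remains open.

## 2 Preliminaries

### 2.1 Matching models

Let $G=(V,E)$ be an unweighted hypergraph. Each class $v$ has an arrival rate $\mu_v>0$ and a reneging rate $\alpha_v\ge0$, and is called *reneging* if $\alpha_v>0$. Throughout, $G$ is a *$Y$-hypergraph*: each hyperedge consists of one non-reneging class and two reneging classes. The latter two form its *reneging part*.

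In *discrete time*, each slot $t\in\mathbb N$ has three stages.

1. At most one item arrives, and it is of class $v$ with probability $\mu_v$.
2. For each reneging class $v$, a number $P_v(t)\in[0,1]$ of mean $\alpha_v$ is drawn. Given these numbers, the items renege independently, those of class $v$ with probability $P_v(t)$.
3. The policy makes matchings.

The $P_v(t)$ are independent of each other and of the arrivals, and their laws do not depend on $t$. We call these laws the *mechanism*. Taking $P_v(t)=\alpha_v$ gives independent reneging, and taking $P_v(t)\in\{0,1\}$ gives all-or-nothing reneging. These are the two examples of [3]. That article requires an arrival in every slot, which an additional isolated class of reneging rate $1$ provides.

In *continuous time*, the classes arrive as independent Poisson processes of rates $\mu_v$, and the items have independent exponential patience times of rates $\alpha_v$. Our arguments cover both settings, with $\int_0^T$ read as a sum over $0\le t<T$ in discrete time.

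We write $Z(t)$ for the buffer and $\mathcal H_t$ for the history, both taken just before the events of time $t$. The buffer starts empty. We adopt two conventions.

First, an item which reneges in the slot of its arrival is not counted as an arrival. Class $v$ therefore arrives at rate $\bar\mu_v=\mu_v(1-\alpha_v)$ in discrete time, and $\bar\mu_v=\mu_v$ in continuous time.

Second, a matched item of a reneging class remains subject to reneging outside the buffer. Whether matched or not, an item of a reneging class is *alive* until it reneges. The number $N_v(t)\ge Z_v(t)$ of alive class-$v$ items does not depend on the policy.

With $m_v=\mu_v/\alpha_v$, we have the following elementary facts.

- **(F1)** If $f\ge0$ is predictable, the expected sum of $f(t)$ over the class-$v$ arrival times $t<T$ is $\bar\mu_v\int_0^T\mathbb E f(t)\,dt$.
- **(F2)** Each alive class-$v$ item reneges at rate $\alpha_v$. Its mean remaining lifetime is thus at most $1/\alpha_v$, and the expected number of class-$v$ items reneging from the buffer before $T$ is $\alpha_v\int_0^T\mathbb E Z_v(t)\,dt$.
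- **(F3)** We have $\mathbb E N_v(t)\le m_v$ and $\mathbb E N_v(t)^2\le m_v+2m_v^2$.

For the last bound, note that two given items both survive with at most the probability that the older one does.

### 2.2 Matching policies

A policy is non-anticipative and may be randomised. We let it observe the $P_v(t)$ and the reneging of matched items. This adds no power, since a policy could draw them itself from their conditional law.

Following [3], a model is *stabilisable* if there are a policy and a finite set $C$ of buffer states such that, for all $T$, almost surely,
$$\mathbb E\big[\inf\{t\ge0\mid Z(T+t)\in C\}\ \big|\ \mathcal H_T\big]<\infty .$$

### 2.3 The saturated model

In the *saturated model*, the non-reneging classes are deleted, and a policy only forms reneging parts, each for a named hyperedge. For a non-reneging class $u$, let $A_u(T)$ count the parts formed before $T$ for hyperedges containing $u$. Given prices $w_u\ge0$, put
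$$r(T)=\sup_{\text{policies}}\mathbb E\sum_u w_uA_u(T),\qquad g(w)=\limsup_{T\to\infty}\frac{r(T)}T .$$

The next two lemmas are a version, for unbounded buffers, of the capacity principle in [7].

**Lemma 2.1.** *If $\sum_u w_u\mu_u>g(w)$ for some prices $w\ge0$, then under every policy the buffer grows linearly almost surely. In particular, the model is not stabilisable.*

*Proof.* Let $w^*=\max_u w_u$, and let $m$ be the sum of the $m_v$ over the reneging classes. Fix an integer $T$ with
$$r(T)+w^*m<T\sum_u w_u\mu_u ,$$
and cut time into blocks of length $T$. Take any policy, and give each matching the price of its non-reneging class.

Let $X_i$ be the total price of the matchings made in block $i$ whose two reneging items arrived in that block. Given the history before the block, these are the matchings of a policy for the saturated model started empty, which simulates all other items with its own randomness. The conditional mean of $X_i$ is therefore at most $r(T)$. Moreover, $X_i$ is at most $w^*$ times the number of arrivals in the block. By the strong law for martingale differences bounded in $L^2$, the averages of the $X_i$ have upper limit at most $r(T)$.

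Every other matching uses an item which was alive at the end of its arrival block. The numbers of such items in the successive blocks are i.i.d., with mean at most $m$.

Almost surely, then, matchings remove price at an asymptotic rate of at most $(r(T)+w^*m)/T$, whilst arrivals bring it at the larger rate $\sum_u w_u\mu_u$. So $\sum_u w_uZ_u(t)$ grows linearly, and the buffer eventually leaves every finite set for good. ∎

Call a policy for the saturated model *stationary* if it acts only at arrivals, by a fixed function of the current events, buffer and alive counts.

**Lemma 2.2.** *If a stationary policy for the saturated model satisfies $\liminf_T\mathbb E A_u(T)/T>\mu_u$ for every non-reneging $u$, then the model is stabilisable.*

*Proof.* Run this policy in the original model. When it forms a part for a hyperedge containing $u$, complete the matching if a class-$u$ item is waiting. Otherwise, set the two items aside and never use them.

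At integer times, $N$ is a Markov chain with $\mathbb E[\|N(t+1)\|_1\mid N(t)]\le a\|N(t)\|_1+a'$ for some $a<1$, and it can reach $0$ in one step from every state. Its hitting time of $0$ therefore has an exponential tail. Its visits to $0$ cut the arrivals and the saturated model into i.i.d. cycles, and the buffer holds no reneging item at the end of a cycle.

Let $D_u$ and $S_u$ be the numbers of class-$u$ arrivals and of parts formed for $u$ in a cycle. Both have finite second moments, and $\mathbb E D_u<\mathbb E S_u$ by the renewal-reward theorem. If $z$ and $z'$ are the values of $Z_u$ at the start and at the end of the cycle, then $z'\le\max(z+D_u-S_u,\,D_u)$. Hence
$$\mathbb E[z'^2-z^2\mid z]\le-2z\,\mathbb E[S_u-D_u]+\mathbb E[(D_u-S_u)^2+D_u^2].$$

Thus $\sum_uZ_u^2$ has drift at most $-1$ per cycle outside a finite set. From any time, the end of the current cycle comes after a finite mean time, and $\sum_uZ_u^2$ then has a finite conditional mean. Foster's criterion and Wald's identity complete the proof. ∎

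## 3 A case study: a star of $Y$-topologies

Condition (1) of [3] assigns each arriving item of a reneging class to a hyperedge, with fixed probabilities. Let $\lambda_e^r$ be the rate at which the items assigned to $e$ form reneging parts. We read it as a long-run rate, as in the proof of necessity in [3]. When there is a single non-reneging class $u$, the condition requires $\mu_u\le\sum_e\lambda_e^r$.

Consider the hyperedges $e_i=\{u,v_0,v_i\}$ for $1\le i\le k$, in discrete time with independent reneging. With $\rho=1/20$, let every class other than $u$ renege at rate $\rho$, and let
$$\mu_u=\rho/4,\qquad\mu_{v_0}=\rho,\qquad\mu_{v_i}=\rho/k\quad(i\ge1).$$

**Lemma 3.1.** *This model is stabilisable for every $k$, but every assignment has $\sum_e\lambda_e^r\le2\rho/k$.*

*Proof.* In the saturated model, pair each arriving item of $v_1,\dots,v_k$ with a class-$v_0$ item whenever one is present. Let $x$ be the long-run fraction of time with $Z_{v_0}>0$. This queue becomes non-empty at rate $\rho(1-\rho)(1-x)$ and empties at rate at most $2\rho x$, so $x\ge(1-\rho)/3$. Parts are thus formed at rate at least $\rho(1-\rho)^3/3>\rho/4$, and Lemma 2.2 applies.

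Now let class $v_0$ be assigned to $e_i$ at rate $\nu_i$, where $\sum_i\nu_i=\rho$. The later item of a part arrives whilst the earlier one is alive. By (F1) and (F3),
$$\lambda^r_{e_i}\le\nu_i\cdot\frac1k+\frac\rho k\cdot\frac{\nu_i}\rho=\frac{2\nu_i}k .$$
Summing over $i$ gives the bound. ∎

For $k\ge9$, Condition (1) thus fails on a stabilisable model, contrary to [3, Theorem 6.1]. The reason is that one waiting item covers several hyperedges at once. Stability depends on which stock the policy chooses to hold, and we now show that this choice is hard.

## 4 Games against nature and their matching models

### 4.1 Games against nature

A *game* has ordered Boolean variables $x_1,\dots,x_n$, each either *controlled* or *random*. It also has clauses $C$, which are disjunctions of literals, with positive rational weights $\omega_C$ summing to $1$. Let $F(x)\in[0,1]$ be the total weight of the clauses satisfied by $x$.

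Given a bias $p_k$ for each random variable, put $F_n=F$ and, for $y\in\{0,1\}^{k-1}$,
$$F_{k-1}(y)=\begin{cases}\max\{F_k(y,0),F_k(y,1)\}&\text{if $x_k$ is controlled,}\\ (1-p_k)F_k(y,0)+p_kF_k(y,1)&\text{if $x_k$ is random.}\end{cases}$$
Then $\mathrm{val}_p=F_0$ is the best expected payoff of a player who sets each controlled variable knowing the earlier variables. We write $\mathrm{val}$ when all biases are $1/2$.

**Theorem 4.1** (Condon, Feigenbaum, Lund and Shor [11]). *There are an integer $q\ge2$ and a rational $\gamma_0>0$ for which the following problem is PSPACE-hard. Given a game whose clauses have at most $q$ literals, and a rational $\theta$, distinguish $\mathrm{val}\ge\theta$ from $\mathrm{val}\le\theta-\gamma_0$.*

This is their theorem $\mathrm{PSPACE}=\mathrm{RPCD}(\log n,1)$, with each rejecting view of the verifier written as a clause.

A game is *positive* if no random variable occurs negated. Such games are also used in [10], and we include the short reduction to them.

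**Lemma 4.1.** *Theorem 4.1 holds for positive games, with $\gamma=\gamma_0/(1+3q)$ in place of $\gamma_0$.*

*Proof.* Let $y$ be a random variable, occurring in clauses of total weight $d$. Append a controlled variable $y'$ at the end of the order, and substitute it for $y$ in these clauses. Add the clause $(y\vee\neg y')$ with weight $2d$ and the clause $(y')$ with weight $d$. The two new clauses contribute
$$d(2+y)-d\,\mathbf 1\{y'\ne y\}.$$
Choosing $y'\ne y$ gains at most $d$ on the old clauses, so $y'=y$ is optimal.

Do this for every random variable, and let $s\le q$ be the sum of the weights $d$. After normalising the weights, the value is $(\mathrm{val}+5s/2)/(1+3s)$. Transform $\theta$ in the same way. ∎

**Lemma 4.2.** *If the clauses have at most $q$ literals, then $|\mathrm{val}_p-\mathrm{val}_{p'}|\le q\max_k|p_k-p_k'|$.*

*Proof.* On seeing a random variable of bias $p_k$, the player can privately draw one of bias $p'_k$ which differs from it with probability $|p_k-p_k'|$. Let the player respond optimally to these private variables. Each clause contains a discrepancy with probability at most $q\max_k|p_k-p'_k|$, which therefore bounds $\mathrm{val}_{p'}-\mathrm{val}_p$. Now exchange $p$ and $p'$. ∎

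### 4.2 The matching model

Fix a positive game and a threshold $\theta$. We may assume that every variable occurs, and that $\gamma\le\theta\le1$, since otherwise the answer is known.

Let $K$ be the set of indices of the controlled variables. For $k\in K$, let $d_k$ be the total weight of the clauses containing $x_k$ or $\neg x_k$, and put $D=\sum_{k\in K}d_k\le q$. A *test* is either a clause of the game, with its weight, or one of the tautologies $(x_k\vee\neg x_k)$ for $k\in K$, with weight $d_k$. We write $\omega_C$ for the weight of a test $C$. The tests satisfied by $x$ have total weight $F(x)+D$.

Let $L$ be a large integer, to be chosen as a function of $q$ and $\gamma$ only. Fix a rational $\beta$ with $|\beta-\ln2|\le1/L$, and define
$$\Lambda=(nL)^6,\qquad\rho_k=\Lambda^{k-n-2}\quad(0\le k\le n+1).$$
The classes are as follows.

| Classes | Arrival rate of each | Reneging rate |
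|---|---|---|
| one *supply* class for each of the literals $x_k$ and $\neg x_k$, $k\in K$ | $L\rho_k$ | $\rho_k$ |
| $L$ *supply* classes for the literal $x_k$, $k\notin K$ | $\beta\rho_k/L$ | $\rho_k$ |
| one class for each test $C$ | $\omega_C\rho_0$ | $\rho_{n+1}$ |
| a *buyer* class $b$ | $\rho_{n+1}$ | $\rho_{n+1}$ |
| $u_k$, $k\in K$ | $\big(2L-1-\frac{\gamma}{4q}\big)\rho_k$ | $0$ |
| $u_0$ | $\big(\theta+D-\frac\gamma2\big)\rho_0$ | $0$ |

There are two kinds of hyperedges:

- $\{u_0,C,v\}$, whenever $v$ is a supply class of a literal of the test $C$;
- $\{u_k,b,v\}$, whenever $k\in K$ and $v$ is one of the two supply classes of variable $k$.

We call a matching of the second kind a *sale*. The construction takes polynomial time, since each $\rho_k$ has $O(n\log n)$ bits.

Informally, test items are rare and short-lived, so they sample the buffer without disturbing it. Class $u_0$ is served fast enough only if the stock usually satisfies many tests. Class $u_k$ needs nearly all the supply of variable $k$, so that only about one item of it can be held, and the class of that item is the value of $x_k$. A random variable is true when one of its items happens to be alive.

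**Definition 4.1.** Consider a $Y$-hypergraph with rates satisfying $\sum_v\mu_v\le1/2$ and $\max_v\alpha_v\le1/2$. For $0<\delta<1$, a *$\delta$-version* of it is obtained by multiplying each arrival and reneging rate by its own factor in $[1-\delta,1+\delta]$, and choosing either continuous time, or discrete time with any mechanism having the resulting means.

Our rates satisfy these bounds for large $L$. From now on, we fix $\delta=L^{-2}$ and an arbitrary $\delta$-version of the model above. Constants in $O(\cdot)$ depend only on $q$. Every $\bar\mu_v$ and $\alpha_v$ is its value in the table times $1+O(L^{-2})$. In particular, the tests arrive at total rate $O(\rho_0)$, and
$$\text{the supply classes of the variables $1,\dots,k$ arrive at total rate }O(L\rho_k).\tag{A}$$

For a literal $\ell$, let $Z_\ell$ and $N_\ell$ be the sums of $Z_v$ and $N_v$ over its supply classes. For $k\in K$, put $Q_k=Z_{x_k}+Z_{\neg x_k}$. A test is *covered* at time $t$ if $Z_\ell(t)>0$ for one of its literals, and $\mathrm{cov}(t)$ is the total weight of the covered tests. Finally, we write
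$$\langle f\rangle=\frac1T\int_0^T\mathbb E f(t)\,dt .$$
All estimates of such averages hold for $T$ larger than a bound which does not depend on the policy.

## 5 Time scales

### 5.1 Coins

For $k\notin K$, define the *coin* $c_k(t)=\mathbf 1\{N_{x_k}(t)>0\}$ and the window length $W_k=\sqrt\Lambda/\rho_k$, which is an integer. Splitting the literal $x_k$ into $L$ lightly loaded classes makes its coin nearly fair under every mechanism.

**Lemma 5.1.** *For each $k\notin K$, there is $p_k=\frac12+O(1/L)$ with the following property. For every $t\ge W_k$, there is a Bernoulli variable $c'_k(t)$ of mean $p_k$, independent of $\mathcal H_{t-W_k}$, such that $\mathbb P(c_k(t)\ne c'_k(t))=O(1/(nL))$.*

*Proof.* Let $J$ count the items of the literal $x_k$ which arrived in $[t-W_k,t)$ and are alive at $t$, and put $c_k'(t)=\mathbf 1\{J>0\}$. This variable is independent of $\mathcal H_{t-W_k}$, and its mean $p_k$ does not depend on $t$. The expected number of older alive items is at most
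$$\sum_v m_ve^{-\alpha_vW_k}=O\big(e^{-\sqrt\Lambda/2}\big)=O\big(1/(nL)\big),$$
where $v$ ranges over the $L$ classes of $x_k$. This bounds $\mathbb P(c_k(t)\ne c_k'(t))$, and also gives $\mathbb EJ=\ln2+O(1/L)$.

In continuous time, $J$ is Poisson, and the estimate of $p_k$ follows.

In discrete time, condition on all the $P_v(s)$. Then $J$ is a sum of independent Bernoulli variables, one for each slot, each of mean at most $1/L$. Its conditional mean is $X=\sum_vX_v$, where
$$X_v=\mu_v\sum_{i=1}^{W_k}\ \prod_{j=1}^{i}\big(1-P_v(t-j)\big).$$
The conditional probability that $J=0$ is therefore within $X/L$ of $e^{-X}$. The $X_v$ are independent, and
$$\mathbb EX_v^2\le\mu_v^2\sum_{i,i'\ge1}(1-\alpha_v)^{\max(i,i')}\le2m_v^2=O(L^{-2}),$$
so $\operatorname{Var}X=O(1/L)$. Taylor's formula gives $|\mathbb Ee^{-X}-e^{-\mathbb EX}|\le\operatorname{Var}X$. Hence $1-p_k=\frac12+O(1/L)$. ∎

Hereinafter, the functions $F_k$ are those of the game with these biases $p_k$.

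### 5.2 Plays

**Definition 5.1.** A *play* is a process $\xi(t)\in\{0,1\}^n$ with three properties:

- $\xi(t)$ is determined by $\mathcal H_t$;
- $\xi_k=c_k$ for all $k\notin K$;
- for all $k$ and $T$, the number of changes of $(\xi_1,\dots,\xi_k)$ before $T$ is at most twice the number of supply items of the variables $1,\dots,k$ which arrive before $T$.

A play is *optimal* if, for all $k\in K$ and all $t$, the bit $\xi_k(t)$ maximises $F_k(\xi_1(t),\dots,\xi_{k-1}(t),\cdot)$.

**Lemma 5.2.** *Every play satisfies $\langle F(\xi)\rangle\le\mathrm{val}+O(1/L)$. Every optimal play satisfies $\langle F(\xi)\rangle\ge\mathrm{val}-O(1/L)$.*

*Proof.* Write $\xi_{\le k}=(\xi_1,\dots,\xi_k)$ and $a_k=\langle F_k(\xi_{\le k})\rangle$. Then $a_n=\langle F(\xi)\rangle$, and $a_0=\mathrm{val}_p=\mathrm{val}+O(1/L)$ by Lemmas 4.2 and 5.1.

If $k\in K$, then $a_k\le a_{k-1}$, with equality for an optimal play. It thus suffices to prove that $|a_k-a_{k-1}|=O(1/(nL))$ for $k\notin K$.

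Let $t\ge W_k$ and $s=t-W_k$. Since $c_k'(t)$ is independent of $\xi_{\le k-1}(s)$,
$$\mathbb E F_k\big(\xi_{\le k-1}(s),c_k'(t)\big)=\mathbb E F_{k-1}\big(\xi_{\le k-1}(s)\big).$$
All the $F_j$ take values in $[0,1]$, so Lemma 5.1 gives
$$\big|\mathbb EF_k(\xi_{\le k}(t))-\mathbb EF_{k-1}(\xi_{\le k-1}(t))\big|\le2\,\mathbb P\big(\xi_{\le k-1}(s)\ne\xi_{\le k-1}(t)\big)+O\big(1/(nL)\big).$$

Each change of $\xi_{\le k-1}$ falls within the window $[t-W_k,t)$ for a set of times $t$ of measure at most $W_k$. By (A), the time average of the probability on the right is therefore
$$O(W_kL\rho_{k-1})=O\big(L/\sqrt\Lambda\big)=O\big(1/(nL)\big).$$
The times $t<W_k$ contribute at most $W_k/T$, which is negligible for large $T$. ∎

## 6 Hardness of verifying stability

### 6.1 Necessity of a large value

We use the prices
$$w_{u_0}=1/\rho_0,\qquad w_{u_k}=d_k/\rho_k\quad(k\in K).\tag{B}$$

**Lemma 6.1.** *With these prices, $g(w)\le2LD+\mathrm{val}+O(1/L)$.*

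*Proof.* Take any policy for the saturated model.

*Sales.* An item which reneges from the buffer is not sold. By (F2), and since $\langle Q_k\rangle=O(L)$ by (F3),
$$\frac{\mathbb EA_{u_k}(T)}{\rho_kT}\le2L-\langle Q_k\rangle+O(1/L).$$

*Tests.* A test item can be matched only if its test is covered when it arrives, or if a supply item arrives during its lifetime. By (A) and (F2), the latter has probability $O(L\rho_n/\rho_{n+1})=O(1/L)$. By (F1),
$$\frac{\mathbb EA_{u_0}(T)}{\rho_0T}\le\langle\mathrm{cov}\rangle+O(1/L).$$

Adding these bounds with the prices (B), we obtain
$$\frac1T\,\mathbb E\sum_uw_uA_u(T)\le2LD+\Big\langle\mathrm{cov}-\sum_{k\in K}d_kQ_k\Big\rangle+O(1/L).\tag{C}$$

*The play defined by the stock.* Put $\xi_k(t)=\mathbf 1\{Z_{x_k}(t)>0\}$ for $k\in K$, and $\xi_k=c_k$ for $k\notin K$. Each coordinate starts at $0$, and it moves from $0$ to $1$ only when a supply item of its variable arrives. So $\xi$ is a play.

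Suppose that a literal has an item in the buffer but is false under $\xi(t)$. It is not an unnegated literal, since $Z_{x_k}(t)>0$ implies $\xi_k(t)=1$ for every $k$. It is thus $\neg x_k$ for some $k\in K$ with $Z_{x_k}(t)>0$, and then $Q_k(t)\ge2$.

Hence the clauses of the game which are covered but not satisfied have total weight at most $\sum_{k\in K}d_k\mathbf 1\{Q_k\ge2\}$. The covered tautologies have total weight $\sum_{k\in K}d_k\mathbf 1\{Q_k\ge1\}$. It follows that
$$\mathrm{cov}(t)\le F(\xi(t))+\sum_{k\in K}d_kQ_k(t).$$
Insert this in (C) and apply Lemma 5.2. ∎

### 6.2 Sufficiency of a large value

Let $\xi(t)$ now consist of the current coins and of the optimal responses to them, with ties broken in favour of $0$. The vector $\xi_{\le k}$ changes only when a coin of index at most $k$ does. So $\xi$ is an optimal play, and it is a function of the alive counts.

Consider the items of the controlled variables in the buffer. If the literal which is true under $\xi(t)$ has any, one of them is *reserved*. All the others are *spare*. We define a stationary policy $\Phi^*$ for the saturated model by three rules, with ties broken in a fixed order.

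- An arriving test item is matched at once with an item of one of its literals, if there is one.
- An arriving buyer is matched at once with a spare item, if there is one.
- No other matching is made.

In discrete time, these rules use $\xi(t)$ and the buffer after the reneging of slot $t$. In particular, a sale never takes the last item of a true literal.

**Lemma 6.2.** *Under $\Phi^*$, for all large $T$ and all $k\in K$,*
$$\frac{\mathbb EA_{u_k}(T)}{\rho_kT}\ge2L-1-O(1/L),\qquad\frac{\mathbb EA_{u_0}(T)}{\rho_0T}\ge\mathrm{val}+D-O(1/L).$$

*Proof.* *Sales.* Let $I(t)$ indicate that $Z(t)$ contains a spare item. A buyer arriving when $I(t)=1$ makes a sale, unless one of at most two specified items reneges in the same slot. So it makes a sale with probability at least $1/2$. There are no more sales than supply arrivals, so (F1) and (A) give
$$\langle I\rangle=O(L\rho_n/\rho_{n+1})=O(L/\Lambda).$$

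We have $Q_k\le1+(N_{x_k}+N_{\neg x_k})I$. By the Cauchy–Schwarz inequality and (F3),
$$\langle Q_k\rangle\le1+O\big(L\sqrt{L/\Lambda}\big)=1+O(1/L).$$

The items of variable $k$ arrive at rate $(2L+O(1/L))\rho_k$. By (F2), they renege from the buffer at rate at most $(1+O(1/L))\rho_k$. Tests take them at rate $O(\rho_0)=O(\rho_k/L)$, and on average $O(L)$ of them remain at time $T$. All the others are sold, which proves the first bound.

*True literals are in stock.* For a literal $\ell$ which has supply classes, let $B_\ell(t)$ indicate that $\ell$ is true under $\xi(t)$ whilst $Z_\ell(t)=0$. We claim that $\langle B_\ell\rangle=O(1/L)$.

Suppose first that $\ell=x_k$ with $k\notin K$. Then $B_\ell\le N_\ell-Z_\ell$, which counts the alive items that were taken by tests. By (F2), $\langle B_\ell\rangle=O(\rho_0/\rho_k)=O(1/L)$.

Suppose next that $\ell$ is a literal of a variable $k\in K$, with supply class $v$. The process $B_\ell$ can move from $0$ to $1$ in only three ways:

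- $\xi_k$ changes, which requires a change in a coin of smaller index and has average rate $O(L\rho_{k-1})$;
- a test item arrives, which has rate $O(\rho_0)$;
- the class-$v$ queue is emptied by reneging, which has rate at most $\alpha_v$.

The total rate is $O(\rho_k)$. On the other hand, every class-$v$ arrival which finds $B_\ell=1$ returns it to $0$. By (F1),
$$\bar\mu_v\langle B_\ell\rangle\le O(\rho_k)+1/T ,$$
and the claim follows because $\bar\mu_v\ge L\rho_k/2$.

*Tests.* A test satisfied by $\xi(t)$ is covered unless $B_\ell(t)=1$ for one of its at most $q$ literals. These literals all have supply classes, because the game is positive. By the claim and Lemma 5.2,
$$\langle\mathrm{cov}\rangle\ge\langle F(\xi)\rangle+D-O(1/L)\ge\mathrm{val}+D-O(1/L).$$
A test item which arrives when its test is covered is matched, unless one specified supply item reneges in the same slot. This has probability $O(\rho_n)=O(1/L)$. The second bound now follows from (F1). ∎

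Lemmas 6.1 and 6.2 together give the main result.

**Theorem 6.1.** *There is a constant $\delta>0$ for which the following problem is PSPACE-hard. Given a $Y$-hypergraph with rational rates written in binary and bounded as in Definition 4.1, distinguish between two cases:*

- *every $\delta$-version is stabilisable;*
- *no $\delta$-version is stabilisable.*

*Proof.* We reduce from the problem of Lemma 4.1 by the construction of Section 4.2, with $\delta=L^{-2}$. Consider any $\delta$-version.

Suppose that $\mathrm{val}\ge\theta$. The arrival rates of the version satisfy
$$\mu_{u_k}\le\Big(2L-1-\frac\gamma{4q}+O(1/L)\Big)\rho_k,\qquad\mu_{u_0}\le\Big(\theta+D-\frac\gamma2+O(1/L)\Big)\rho_0 .$$
For large $L$, they are strictly below the rates in Lemma 6.2. The version is then stabilisable by Lemma 2.2.

Suppose that $\mathrm{val}\le\theta-\gamma$. Since $D\le q$, the prices (B) satisfy
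$$\sum_uw_u\mu_u\ge\theta+D-\frac\gamma2+D\Big(2L-1-\frac\gamma{4q}\Big)-O(1/L)\ge2LD+\theta-\frac{3\gamma}4-O(1/L).$$
Lemma 6.1 gives $g(w)\le2LD+\theta-\gamma+O(1/L)$. For large $L$, the version is not stabilisable by Lemma 2.1.

The required size of $L$ depends only on $q$ and $\gamma$, so $\delta$ is an absolute constant. ∎

**Remark 6.1.** Suppose that a criterion asks for a certificate of polynomial size, checkable in polynomial time, and that it separates the two cases of Theorem 6.1. Then NP = PSPACE. This covers every criterion which asks for polynomially many assignment or matching rates, of polynomial bit length, subject to efficiently checkable inequalities.

Since PSPACE is closed under complement, the same holds for certificates of instability, such as a violated inequality of `NCOND` type. The criterion may be designed for one mechanism only, for instance independent reneging.

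## 7 Bipartite matching with rewards

Consider a bipartite graph in continuous time, in which every class reneges and each edge carries a non-negative reward. Let $g^*$ be the supremum over policies of the lower limit of the expected reward per unit of time, starting from an empty buffer. This is the problem studied in [8]. That article also considers the variant in which one side has *zero patience*, so that its items are matched on arrival or lost.

**Theorem 7.1.** *There is a constant $\delta'>0$ such that, for rational rates and rewards written in binary, computing $\hat g$ with $|\hat g-g^*|\le\delta'g^*$ is PSPACE-hard. The same holds when one side has zero patience.*

*Proof.* Take the saturated model of Section 4.2, in continuous time and with unperturbed rates. It is a bipartite matching model, with the supply classes on one side, and the test and buyer classes on the other. Each edge is the reneging part of exactly one hyperedge. Give it the price (B) of the non-reneging class of that hyperedge as its reward.

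Lemma 6.1 bounds $g^*$ from above by $2LD+\mathrm{val}+O(1/L)$. By Lemma 6.2, the policy $\Phi^*$ earns at least
$$\mathrm{val}+D+D(2L-1)-O(1/L)=2LD+\mathrm{val}-O(1/L).$$
For a large constant $L$, we thus have $|g^*-2LD-\mathrm{val}|\le\gamma/8$ and $g^*\le2Lq+2$. With $\delta'=\gamma/(16Lq+16)$, the number $\hat g-2LD$ is within $\gamma/4$ of $\mathrm{val}$. This decides the problem of Lemma 4.1.

If tests and buyers have zero patience, the upper bound remains valid, since there are fewer policies. The lower bound remains valid because $\Phi^*$ matches these items only on arrival. ∎

## 8 Conclusion

We have shown that two reneging classes per hyperedge make stabilisability PSPACE-hard to verify, even up to a constant relative error in the rates. The hard instances have the same answer under every mechanism of Section 2.1. The difficulty is therefore distinct from the sensitivity found in [3]. It comes from the choice of which items to hold when they are shared between hyperedges.

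Several questions remain open. We have not proved a matching upper bound, so we do not claim that the problem is PSPACE-complete. Our rates span an exponential range, and we do not know whether PSPACE-hardness persists when their ratios are polynomially bounded. Finally, the constants $\delta$ and $\delta'$ depend on the gap in [11], and we have made no attempt to optimise them.
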